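# α-Fair Insurance Pricing with Several Budgets: A Composition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Insurance regulation rarely protects only one attribute. Age, sex and tobacco use may each carry a cap on premium ratios, and all the caps act on the same tariff. The α-Fair Individual Solvent Premium (α-FISP) of Zhang, Liu and Shi treats one such cap as a fairness budget. We ask how the costs of several budgets compose. Suppose that attribute $i$ may change the premium by a factor of at most $1/\alpha_i$, and that it changes the expected loss by a factor of at most $R_i\ge 1/\alpha_i$, with arbitrary interactions. If the attributes are independent within a risk class, we prove that the α-FISP $f$ and the actuarial premium $\mu$ satisfy
$$
1\le\frac{\mathbb E f}{\mathbb E\mu}\le\prod_i\frac{\alpha_i(1+\sqrt{R_i})^2}{(1+\alpha_i\sqrt{R_i})^2},
\qquad
\frac{\mathbb E(f-\mu)^2}{\mathbb E\mu^2}\le 1-\prod_i\frac{4\alpha_iR_i}{(1+\alpha_iR_i)^2}.
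$$
These bounds are attained. They follow from two composition theorems that cover Tweedie losses, shifts in the portfolio mix, and all convex measures of mispricing. We also determine the worst case under arbitrary dependence. For mild caps, root mean squared mispricing can then grow linearly in the number of attributes, whereas independence limits it to square-root growth.

## 1 Introduction

A fair tariff must balance two aims: premiums should follow risk, and some differences in risk should be shared. Zhang, Liu and Shi (2026) express this balance through a parameter $\alpha$. Within a risk class, the lowest premium must be at least $\alpha$ times the highest. Their α-FISP is the solvent premium with the smallest squared error under this constraint, and they call $\alpha$ a fairness budget.

In practice there are several budgets. The Affordable Care Act, for example, allows a ratio of 3:1 for adult age and 1.5:1 for tobacco use, and allows no variation by sex (42 U.S.C. §300gg). Such caps interact. Raising a premium to meet one cap can violate a second, so adjustments travel through the whole table of attribute combinations. This raises the question studied here: *if the worst-case cost of each budget is known, what is the worst-case cost of imposing all of them?*

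For independent attributes the answer is a product rule, however the attributes interact in the expected loss. First, the sharp upper and lower bounds on the insurer's loss ratio are products of single-attribute constants, even after a shift in the portfolio mix. Second, mispricing accumulates no faster than privacy loss does in differential privacy. Third, for binary attributes with a fixed riskier level, the model without interactions is the worst one for every convex measure of mispricing at once.

The difficulty is that the optimal premium has no product structure. Which caps bind depends on the whole risk table, and the obvious comparison tariff, which shrinks all log-relativities by a common factor, can be almost useless when the optimum is almost exact (Appendix A.3). We therefore work with the optimality condition. We show that any perturbation of the premium can be repaired, one attribute at a time, into one that respects all binding caps, and that later repairs never undo earlier ones.

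## 2 Related Work

### 2.1 Fairness and Composition in Machine Learning

Ratio caps are a multiplicative form of individual fairness (Dwork et al., 2012). Dwork and Ilvento (2019) ask whether systems assembled from fair components remain fair. Our question concerns the cost of imposing several constraints on one predictor. Work on multiple sensitive attributes has mainly addressed group criteria (Kearns et al., 2018; Hu et al., 2024).

The closest analogy is composition in differential privacy. Kairouz et al. (2015) show that a product of binary mechanisms is extremal. Dong et al. (2020) find the optimal adaptive composition of bounded-range mechanisms, and the recursion in our Theorem 4.5 is theirs, written for a general convex function. In their setting the likelihood ratio is given as a product of controlled factors. A fair premium comes with no such factorization.

Repairing a function one coordinate at a time is an established idea in sorting (Gale and Karp, 1972), monotonicity testing (Goldreich et al., 2000) and Lipschitz testing (Jha and Raskhodnikova, 2013; Dixit et al., 2013). We borrow this idea. Our operator differs in acting on a perturbation of the solution, using only the constraints that bind at the optimum, and weighting increases and decreases unequally.

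### 2.2 Fairness in Insurance Pricing

For one budget, Zhang et al. (2026) prove existence, uniqueness and order preservation. They bound the squared error due to fairness by $\mu_{\max}^2(R-1/\alpha)_+^2$, where $R=\mu_{\max}/\mu_{\min}$, and they report positive solvency margins in their experiments. Hansen et al. (2026) compute the accuracy cost of reaching group-level premium targets through balanced transfers. Denuit et al. (2021) show that minimizing a Tweedie deviance need not balance premiums against claims. We know of no earlier composition bounds for attribute-specific ratio caps.

### 2.3 Our Contribution

We give sharp composition bounds for the loss ratio (Theorem 4.3) and for all power divergences between premium and risk (Theorem 4.5). For the α-FISP, these determine the worst-case solvency margin and accuracy loss for any number of attributes (Corollary 4.7). Even with one attribute, the accuracy bound improves the bias term of Zhang et al. (2026) by a factor of at least four. We also identify the extremal risk table for a given binary population (Proposition 4.9) and quantify the effect of dependence (Proposition 4.10).

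## 3 Problem Formulation

### 3.1 Preliminaries

Let $X$ be the non-sensitive rating variables and $Y$ the loss. The sensitive attributes $D=(D_1,\dots,D_m)$ take values in a finite product $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_m$, whose elements we call *cells*.

We work at the population level with an unrestricted class of pricing functions, so the problem separates across risk classes. We fix a class $X=x$ and suppress it from the notation. Write
$$
p(d)=\mathbb P(D=d\mid X=x)>0,\qquad \mu(d)=\mathbb E[Y\mid X=x,D=d]>0.
$$
We call $(\mathcal D,p,\mu)$ a *market*. From now on $\mathbb E$ denotes expectation under $p$.

**Definition 3.1 (Relativities).** An *$i$-edge* $d\to e$ is an ordered pair of cells that differ exactly in attribute $i$. A positive function $g$ on $\mathcal D$ has *relativities at most* $B=(B_1,\dots,B_m)\in[1,\infty)^m$ if $g(d)\le B_i\,g(e)$ on every $i$-edge, for every $i$.

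Throughout, $\mu$ has relativities at most $R=(R_1,\dots,R_m)$. The size and direction of each attribute's effect may depend on all the other attributes.

### 3.2 α-Fairness with Several Budgets

**Definition 3.2 (α-Fairness).** Let $\alpha\in(0,1]^m$. A premium $f:\mathcal D\to(0,\infty)$ is *α-fair* if it has relativities at most $(1/\alpha_1,\dots,1/\alpha_m)$. An $i$-edge $d\to e$ is *binding* for $f$ if $f(e)=\alpha_if(d)$. The premium is *individually solvent* if $\mathbb Ef\ge\mathbb E\mu$.

For $m=1$, fairness and solvency are the notions of Zhang et al. (2026).

**Definition 3.3 (Gap).** The *gap* of attribute $i$ is $\kappa_i=\max\{1,\alpha_iR_i\}$.

The gap is the factor by which the risk relativity may exceed the permitted premium relativity.

### 3.3 Constrained Optimization

Fix a Tweedie power $\xi\in[0,2]$ and consider
$$
\min_{f\ \alpha\text{-fair}}\ \mathbb E\int_{\mu(D)}^{f(D)}\frac{t-\mu(D)}{t^{\xi}}\,dt. \tag{1}
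$$
The objective is half the excess expected Tweedie deviance. The powers $\xi=0,1,2$ give the squared, Poisson and gamma losses. We omit the solvency constraint, which will turn out to be redundant for $\xi\le1$.

With a premium $f$ we associate the cell loss ratio $h$ and a premium-weighted law $Q$:
$$
h(d)=\frac{\mu(d)}{f(d)},\qquad Q(d)=\frac{p(d)f(d)^{2-\xi}}{\mathbb Ef^{2-\xi}}. \tag{2}
$$
For $\xi=1$, $Q$ is the distribution of premium income across cells.

## 4 Composition Properties of the Fair Pricing Optimization

We first characterize the solution of (1). We then state the two composition theorems, specialize them to the α-FISP, and examine the role of independence. Proofs are in Appendix B.

**Proposition 4.1 (Existence and Optimality).** *Problem (1) has a unique solution, and its values lie in $[\min\mu,\max\mu]$. An α-fair premium is the solution if and only if*
$$
\mathbb E_Q[h\psi]\le\mathbb E_Q[\psi]\quad\text{for all }\psi:\mathcal D\to\mathbb R\text{ with }\psi(d)\le\psi(e)\text{ on every binding edge }d\to e. \tag{3}
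$$
*The solution satisfies $\mathbb E_Qh=1$, and it is individually solvent if $\xi\le1$. In particular, for $\xi=0$ it is the α-FISP.*

From now on $f$ denotes this solution.

**Assumption 4.2 (Independence).** The attributes $D_1,\dots,D_m$ are independent under $p$.

This is independence conditional on the risk class. The attributes may be related to $X$ in any way.

Our bounds use the constant of Karamata (1948),
$$
K(b,c)=\left(\frac{1+\sqrt{bc}}{\sqrt b+\sqrt c}\right)^2\qquad(b,c\ge1),
$$
extended by $K(b,c)=1$ for $b<1$.

**Theorem 4.3 (Composition of Loss Ratios).** *Under Assumption 4.2, every $w:\mathcal D\to(0,\infty)$ with relativities at most $B$ satisfies*
$$
\prod_{i=1}^m K\big(B_i\alpha_i^{\xi-1},\kappa_i\big)^{-1}\ \le\ \frac{\mathbb E[w\mu]}{\mathbb E[wf]}\ \le\ \prod_{i=1}^m K\big(B_i\alpha_i^{1-\xi},\kappa_i\big).
$$
*For every $(\alpha,R,B,\xi)$, each bound is attained by some $w$ in a market with independent binary attributes.*

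**Remark 4.4.** The middle term is the loss ratio when the portfolio mix moves from $p$ to a law proportional to $wp$ after the tariff is set. With $w\equiv1$, the theorem shows how much the choice of loss matters. Let $\Lambda=\prod_iK(1/\alpha_i,\kappa_i)$. Squared loss overcharges by a factor of up to $\Lambda$, Poisson loss balances exactly, and gamma loss undercharges by a factor of up to $\Lambda$. The overcharge does buy protection: the α-FISP remains solvent under every shift with $B_i\le1/\alpha_i$ for all $i$.

We next control the whole distribution of the cell loss ratio. Let $\mathcal Z_\kappa$ be the set of positive random variables with mean one that take at most two values, whose ratio is at most $\kappa$. Given a convex $\Phi:(0,\infty)\to\mathbb R$, define
$$
V_0=\Phi,\qquad V_i(g)=\sup_{Z\in\mathcal Z_{\kappa_i}}\mathbb E_Z\,V_{i-1}(gZ),\quad i=1,\dots,m. \tag{4}
$$

**Theorem 4.5 (Composition of Mispricing).** *Under Assumption 4.2, every convex $\Phi$ satisfies*
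$$
\mathbb E_Q\,\Phi(h)\le V_m(1).
$$
*For every $(\alpha,R,\xi)$, equality is attained in a market with independent binary attributes whenever $\Phi(g)$ is $g\log g$, $-\log g$, or $g^t/(t(t-1))$ with $t\notin\{0,1\}$.*

**Remark 4.6.** The cell loss ratio thus obeys the bound for a product of $m$ martingale factors with ranges $\kappa_1,\dots,\kappa_m$, although its own relativities can be much larger than the gaps (Appendix A.2). As an application, take $\xi=1$. The share of expected claims financed by cross-subsidy is $\frac12\mathbb E_Q|h-1|$. By the Cauchy–Schwarz inequality and the case $t=2$, it is at most $\frac12\big(\prod_iK(\kappa_i,\kappa_i)-1\big)^{1/2}$.

**Corollary 4.7 (Worst-Case Cost of the α-FISP).** *Under Assumption 4.2 with $\xi=0$,*
$$
1\le\frac{\mathbb Ef}{\mathbb E\mu}\le\prod_{i=1}^mK(1/\alpha_i,\kappa_i),
\qquad
\frac{\mathbb E(f-\mu)^2}{\mathbb E\mu^2}\le1-\prod_{i=1}^m\frac{4\kappa_i}{(1+\kappa_i)^2}. \tag{5}
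$$
*Each bound is attained for every $(\alpha,R)$.*

**Remark 4.8.** The constants do not depend on the number of levels of any attribute. If the hypotheses hold in every risk class, integrating over $x$ gives the same bounds for the portfolio. For $m=1$ and $R=\mu_{\max}/\mu_{\min}$, the resulting bound on $\mathbb E(f-\mu)^2$ is at most $\alpha^2/(1+\kappa_1)^2\le1/4$ times the term $\mu_{\max}^2(R-1/\alpha)_+^2$ of Zhang et al. (2026).

The sharpness statements above allow the population to vary. For binary attributes we can hold it fixed.

**Proposition 4.9 (The Multiplicative Risk Is Extremal).** *Let the attributes be independent with values in $\{0,1\}$, and let $\mu$ be nondecreasing in each. Let $f^\circ,h^\circ,Q^\circ$ correspond to the risk $\mu^\circ(d)=\prod_iR_i^{d_i}$, with the same $p$, $\alpha$ and $\xi$. Then*
$$
\mathbb E_Q\Phi(h)\le\mathbb E_{Q^\circ}\Phi(h^\circ)\quad\text{for every convex }\Phi.
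$$
*If $\xi\le1$, then also $\mathbb Ef/\mathbb E\mu\le\mathbb Ef^\circ/\mathbb E\mu^\circ$.*

**Proposition 4.10 (Dependent Attributes).**

*(i) Suppose $p(d)=\rho(d)\prod_i\pi_i(d_i)$, where the $\pi_i$ are positive and $\rho$ has relativities at most $(\Gamma_1,\dots,\Gamma_m)$. Then the inequalities of Theorems 4.3 and 4.5 and Corollary 4.7 hold with $\kappa_i\Gamma_i^2$ in place of $\kappa_i$.*

*(ii) Let $p$ be arbitrary and $\xi=0$. With $\alpha_*=\prod_i\alpha_i$ and $\kappa_*=\prod_i\kappa_i$,*
$$
\frac{\mathbb Ef}{\mathbb E\mu}\le K(1/\alpha_*,\kappa_*),
\qquad
\frac{\mathbb E(f-\mu)^2}{\mathbb E\mu^2}\le\left(\frac{\kappa_*-1}{\kappa_*+1}\right)^2. \tag{6}
$$
*If $\alpha_iR_i\ge1$ for all $i$, neither bound can be improved.*

**Remark 4.11.** Put $a_i=\log(1/\alpha_i)$ and $\varepsilon_i=\log\kappa_i$. By Lemma B.1, independence gives
$$
\log\frac{\mathbb Ef}{\mathbb E\mu}\le\frac14\sum_ia_i\varepsilon_i,\qquad
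\frac{\mathbb E(f-\mu)^2}{\mathbb E\mu^2}\le\frac14\sum_i\varepsilon_i^2 .
$$
Under arbitrary dependence the right-hand sides become $\frac14(\sum_ia_i)(\sum_i\varepsilon_i)$ and $\frac14(\sum_i\varepsilon_i)^2$. All four expressions are exact to leading order for small positive parameters. With $m$ equal mild budgets, independence therefore reduces both worst-case costs by a factor of $m$.

## 5 Numerical Illustration

Table 1 evaluates (5) and (6) when each attribute can double the expected loss and is subject to a four-fifths cap. The margin is $\mathbb Ef/\mathbb E\mu-1$ and the error is $\mathbb E(f-\mu)^2/\mathbb E\mu^2$.

| Attributes | Margin, independent | Margin, dependent | Error, independent | Error, dependent |
|---|---|---|---|---|
| 1 | 2.6% | 2.6% | 5.3% | 5.3% |
| 2 | 5.4% | 10.8% | 10.4% | 19.2% |
| 3 | 8.1% | 25.2% | 15.1% | 36.9% |
| 5 | 13.9% | 78.3% | 23.9% | 68.2% |

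*Table 1: Worst-case cost of the α-FISP for $\alpha_i=0.8$ and $R_i=2$.*

Ordinary examples can come close to the bound. Zhang et al. (2026, Appendix A) take $\alpha=0.5$, expected losses $10$ and $100$, and a low-risk share of $0.9$. Their premium collects $24.54$ against expected claims of $19$, a margin of 29.2%. The largest possible margin for these parameters is $K(2,5)-1\approx30.0\%$.

## 6 Conclusion

For independent attributes, the worst-case effects of separate fairness budgets compose by a product rule, and interactions in the risk add nothing to the worst case. Dependence between the attributes can add a great deal. A regulator can therefore bound the joint effect of several caps from the risk relativities and the attribute distribution, without modelling interactions in claims. Two questions remain open: the best dependence on $\Gamma_i$ in Proposition 4.10(i), and the exact worst case in Theorem 4.5 for a general convex $\Phi$.

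## Appendix A: Deferred Examples

### A.1 Multiplicative Markets

Let the $D_i$ be independent Bernoulli$(p_i)$ variables and let $\mu(d)=\prod_iR_i^{d_i}$. Put
$$
s_i=\min\{R_i,1/\alpha_i\},\qquad
q_i=\frac{p_is_i^{2-\xi}}{1-p_i+p_is_i^{2-\xi}},\qquad
Z_i=\frac{\kappa_i^{D_i}}{1-q_i+q_i\kappa_i}.
$$
We claim that the solution of (1) is $f(d)=\prod_i(1-q_i+q_i\kappa_i)\,s_i^{d_i}$.

This premium is α-fair. Under its law $Q$, the $D_i$ are independent Bernoulli$(q_i)$ variables. Since $R_i/s_i=\kappa_i$, we have $h=\prod_iZ_i$, with $\mathbb E_QZ_i=1$.

If $\kappa_i>1$, every $i$-edge from level 1 to level 0 is binding, so any $\psi$ in (3) is nonincreasing in $d_i$. The function $h$ depends only on these coordinates and is nondecreasing in them. Under a product law on a binary cube, a nondecreasing and a nonincreasing function have nonpositive covariance (Harris, 1960). Applying this conditionally on the other coordinates gives (3) and proves the claim.

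For $w(d)=\prod_iW_i^{d_i}$, put $r_i=W_is_i^{\xi-1}$. Then
$$
\frac{\mathbb E[w\mu]}{\mathbb E[wf]}=\frac{\mathbb E_Q[h\,wf^{\xi-1}]}{\mathbb E_Q[wf^{\xi-1}]}=\prod_iF(q_i,\kappa_i,r_i),
\qquad
F(q,\kappa,r)=\frac{1-q+q\kappa r}{(1-q+q\kappa)(1-q+qr)}. \tag{7}
$$
Each $q_i$ can be given any value in $(0,1)$ by choosing $p_i$. Substitution shows that
$$
\frac q{1-q}=\frac1{\sqrt{\kappa r}}\quad\Longrightarrow\quad
F(q,\kappa,r)=\begin{cases}K(r,\kappa),&r\ge1,\\ K(1/r,\kappa)^{-1},&r\le1.\end{cases} \tag{8}
$$

### A.2 The Relativities of the Loss Ratio Can Exceed the Gaps

Take two independent uniform binary attributes and $r>1$. Let $\mu=r$ when $d_1=d_2$ and $\mu=1$ otherwise. Take $R=(r,r)$ and $\alpha=(1,1/r)$. A fair premium depends only on $d_2$, and $\mathbb E[\mu\mid D_2]$ is constant, so $f$ is constant. Hence $h$ changes by the factor $r$ along 2-edges, although $\kappa_2=1$.

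### A.3 Shrinking the Relativities Can Fail

If $\alpha_i=R_i^{-\theta}$ for all $i$, every tariff $c\mu^\theta$ is α-fair. One might hope to bound the error in (5) by comparison with these tariffs. The following example shows that this fails.

Let $D$ be uniform on $\{0,1\}^m$, and take $\xi=0$, $R_i=\exp(2)$ and $\theta=1-m^{-3/4}$. Put $N=\sum_i(2D_i-1)$ and $J(t)=t^{-1}\log\cosh t$, so that $\mathbb E\exp(tN)=\exp(mtJ(t))$. Let
$$
\mu=\max\{1,\ \exp(N-mJ(1+\theta))\}.
$$
This risk has relativities at most $R$. It satisfies $\mathbb E\mu^{1+\theta}\le2$ and $\mathbb E\mu^{2\theta}\ge1$. Since $\log\cosh$ is strictly convex and vanishes at zero, $J'\ge c_0>0$ on $[1,2]$. Therefore
$$
\mathbb E\mu^2\ge\exp\big(2m[J(2)-J(1+\theta)]\big)\ge\exp(2c_0m^{1/4}),
$$
and
$$
\min_{c>0}\frac{\mathbb E(c\mu^\theta-\mu)^2}{\mathbb E\mu^2}
=1-\frac{(\mathbb E\mu^{1+\theta})^2}{\mathbb E\mu^{2\theta}\,\mathbb E\mu^2}\ge1-4\exp(-2c_0m^{1/4})\longrightarrow1 .
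$$
In contrast, $\log\kappa_i=2m^{-3/4}$, so by Remark 4.11 the relative error of the α-FISP is at most $m^{-1/2}$.

## Appendix B: Deferred Proofs

### B.1 Proposition 4.1 Proof

Clipping a premium to $[\min\mu,\max\mu]$ preserves fairness and does not increase the objective. By compactness, a minimizer exists in that range.

The derivative of the integral in (1) with respect to $f$ is $f^{1-\xi}-\mu f^{-\xi}$, which is strictly increasing when $\xi\le1$. Its derivative with respect to $\log f$ is $f^{2-\xi}-\mu f^{1-\xi}$, which is strictly increasing when $1\le\xi\le2$. The fairness constraints are linear in both $f$ and $\log f$. Hence the minimizer is unique, and the first-order condition is necessary and sufficient.

In either parametrization, the feasible first-order changes of $f$ are $f\psi$, where $\psi(d)\le\psi(e)$ on all binding edges. The corresponding derivative of the objective is
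$$
\mathbb E[(f-\mu)f^{1-\xi}\psi]=\mathbb Ef^{2-\xi}\cdot\mathbb E_Q[(1-h)\psi].
$$
This gives (3). Taking $\psi=\pm1$ gives $\mathbb E_Qh=1$. For $\xi\le1$ we may take $\psi=f^{\xi-1}$, which gives $\mathbb E\mu\le\mathbb Ef$. ∎

### B.2 Karamata's Inequality

The two-sided bound below is due to Karamata (1948). We include a proof.

**Lemma B.1.** *Let $b,c\ge1$. On a finite probability space, let $\varphi,Z>0$ satisfy $\max\varphi\le b\min\varphi$ and $\max Z\le c\min Z$. Then*
$$
K(b,c)^{-1}\le\frac{\mathbb E[Z\varphi]}{\mathbb EZ\;\mathbb E\varphi}\le K(b,c).
$$
*Moreover, $\log K(b,c)\le\frac14\log b\log c$, and the ratio of the two sides tends to one as $b,c\downarrow1$.*

*Proof.* After scaling, $Z=1+(c-1)U$ and $\varphi=1+(b-1)V$, where $U,V\in[0,1]$ have means $u,v$. By symmetry assume $u\le v$. Then $\operatorname{Cov}(U,V)\le u(1-v)$. Since $u/(1+(c-1)u)$ increases in $u$,
$$
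\frac{\mathbb E[Z\varphi]}{\mathbb EZ\,\mathbb E\varphi}-1
\le\frac{(b-1)(c-1)\,v(1-v)}{(1-v+cv)(bv+1-v)}
\le\frac{(b-1)(c-1)}{(\sqrt b+\sqrt c)^2}=K(b,c)-1 .
$$
The second step is the Cauchy–Schwarz inequality. For the lower bound, apply the upper bound to $1/Z$ and $\varphi$ under the law with density $Z/\mathbb EZ$.

Finally, with $x=\log b$ and $y=\log c$,
$$
\log K=2\log\cosh\tfrac{x+y}4-2\log\cosh\tfrac{x-y}4 .
$$
This function vanishes on the axes. Its mixed partial derivative is at most $\frac14$, with equality at the origin. Integrating over $[0,x]\times[0,y]$ proves the last assertion. ∎

### B.3 The Repair Operator

We prove the inequalities directly in the setting of Proposition 4.10(i). Thus $p=\rho\prod_i\pi_i$, and we write $\bar\kappa_i=\kappa_i\Gamma_i^2$. Assumption 4.2 is the case $\Gamma_i=1$.

We may assume that every $\alpha_i<1$. Otherwise, replace $\alpha$ by $(1-1/n)\alpha$. The corresponding solutions lie in a compact set. Each limit point is α-fair and has objective value no larger than that of $f$, so the solutions converge to $f$. The arguments below use only $\kappa_i\ge\max\{1,\alpha_iR_i\}$, so we may keep the gaps fixed and pass to the limit.

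An *$i$-line* is a set $\ell=\mathcal D_i\times\{z\}$, where $z$ fixes the other attributes. It is *active* if $\min_\ell f=\alpha_i\max_\ell f$. On an active line, let $H_\ell$ and $L_\ell$ be the disjoint sets of levels at which $f$ is highest and lowest. The binding $i$-edges are exactly those from $H_\ell$ to $L_\ell$ on active lines.

Let $\varphi:\mathcal D\to\mathbb R$. For an active $i$-line define
$$
G_\ell(t)=\kappa_i\Gamma_i\sum_{a\in H_\ell}\pi_i(a)\big(\varphi(a,z)-t\big)_+\ -\ \alpha_i^{2-\xi}\sum_{a\in L_\ell}\pi_i(a)\big(t-\varphi(a,z)\big)_+ .
$$
This function is continuous and nonincreasing, and it runs from $+\infty$ to $-\infty$. Let $t_\ell$ be its smallest zero. Define the *repair* of $\varphi$ in direction $i$ by
$$
S_i\varphi(a,z)=\begin{cases}\min\{\varphi(a,z),t_\ell\},&\ell\text{ active},\ a\in H_\ell,\\ \max\{\varphi(a,z),t_\ell\},&\ell\text{ active},\ a\in L_\ell,\\ \varphi(a,z),&\text{otherwise.}\end{cases}
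$$

For $c>0$, call $\varphi$ *$(j,c)$-regular* if $\varphi(d)\le c\,\varphi(e)$ on every binding $j$-edge $d\to e$. By construction, $S_i\varphi$ is $(i,1)$-regular.

**Lemma B.2 (Repairs Do Not Interfere).** *If $j\ne i$ and $\varphi$ is $(j,c)$-regular, then so is $S_i\varphi$.*

*Proof.* Let $d=(a,z)\to e=(a,z')$ be a binding $j$-edge. Let $\ell$ and $\ell'$ be the $i$-lines through $d$ and $e$. If the repair neither raises $\varphi(d)$ nor lowers $\varphi(e)$, there is nothing to prove. Otherwise one of the following holds:

1. $\ell$ is active and $a\in L_\ell$;
2. $\ell'$ is active and $a\in H_{\ell'}$.

Define $u=\alpha_jf(\cdot,z)$ and $v=f(\cdot,z')$ on $\mathcal D_i$. Fairness in attribute $j$ gives $u\le v$, and $u(a)=v(a)$ because the edge binds.

In case 1, $\min v\le v(a)=\min u\le\min v$, so the minima agree. Fairness in attribute $i$ then gives
$$
\max v\le\frac{\min v}{\alpha_i}=\frac{\min u}{\alpha_i}=\max u\le\max v .
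$$
In case 2, $\max u\ge u(a)=\max v\ge\max u$, so the maxima agree, and
$$
\min u\ge\alpha_i\max u=\alpha_i\max v=\min v\ge\min u .
$$
In both cases $u$ and $v$ have the same maximum and the same minimum, and both lines are active. Since $u\le v$, it follows that
$$
H_\ell\subseteq H_{\ell'},\qquad L_{\ell'}\subseteq L_\ell,\qquad u=v\ \text{ on }H_\ell\cup L_{\ell'}.
$$
For every $k\in H_\ell\cup L_{\ell'}$, the edge $(k,z)\to(k,z')$ therefore binds, and so $\varphi(k,z)\le c\,\varphi(k,z')$.

Together with the two inclusions, this shows that the first sum in $G_\ell(ct)$ is at most $c$ times the first sum in $G_{\ell'}(t)$. Likewise, the second sum in $G_\ell(ct)$ is at least $c$ times the second sum in $G_{\ell'}(t)$. Hence $G_\ell(ct)\le c\,G_{\ell'}(t)$ for all $t$. Taking $t=t_{\ell'}$ gives $t_\ell\le c\,t_{\ell'}$.

In case 1, $a$ belongs to both $L_\ell$ and $L_{\ell'}$, so
$$
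S_i\varphi(d)=\max\{\varphi(d),t_\ell\}\le c\max\{\varphi(e),t_{\ell'}\}=c\,S_i\varphi(e).
$$
In case 2, $a$ belongs to both $H_\ell$ and $H_{\ell'}$, and the same inequality holds with minima. ∎

A *block* is the set of cells on one $i$-line at which $S_i\varphi\ne\varphi$, provided this set is nonempty. Write $\mathbb E_C$ for expectation under $Q$ conditioned on a block $C$.

**Lemma B.3 (Effect of One Repair).**

*(i) Every block $C\subseteq\ell$ meets both $H_\ell$ and $L_\ell$. On $C$ we have $S_i\varphi=t_\ell=\mathbb E_C[Z\varphi]$, where $Z>0$ has $\mathbb E_CZ=1$ and is constant on each of the two parts of $C$. The ratio of its value on $H_\ell$ to its value on $L_\ell$ lies in $[\kappa_i,\bar\kappa_i]$.*

*(ii) $\mathbb E_Q[h\varphi]\le\mathbb E_Q[h\,S_i\varphi]$.*

*Proof.* Since $G_\ell(t_\ell)=0$, the two sums defining $G_\ell(t_\ell)$ vanish together. Hence a block meets both sets. Put
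$$
\Delta_H=\sum_{H_\ell}Q\,(\varphi-t_\ell)_+,\qquad \Delta_L=\sum_{L_\ell}Q\,(t_\ell-\varphi)_+ .
$$
Up to a common constant, $Q$ equals $\rho\pi_i$ on $H_\ell$ and $\alpha_i^{2-\xi}\rho\pi_i$ on $L_\ell$. The function $\rho$ varies by a factor of at most $\Gamma_i$ on $\ell$. The equation $G_\ell(t_\ell)=0$ therefore gives
$$
\kappa_i\le\Delta_L/\Delta_H\le\kappa_i\Gamma_i^2 .
$$
Let $Z$ be proportional to $\Delta_L$ on $C\cap H_\ell$ and to $\Delta_H$ on $C\cap L_\ell$, normalized to have mean one. Then $\mathbb E_C[Z(\varphi-t_\ell)]=0$, which proves (i).

On a binding $i$-edge $d\to e$, we have $h(d)/h(e)=\alpha_i\mu(d)/\mu(e)\le\kappa_i$. Consequently,
$$
\sum_CQ\,h\,(S_i\varphi-\varphi)\ \ge\ \Delta_L\min_{L_\ell}h-\Delta_H\max_{H_\ell}h\ \ge\ (\Delta_L-\kappa_i\Delta_H)\min_{L_\ell}h\ \ge0 .
$$
Summing over blocks proves (ii). ∎

Now start from any $\varphi_0:\mathcal D\to\mathbb R$ and set $\varphi_i=S_i\varphi_{i-1}$. By Lemma B.2, $\varphi_m$ is $(i,1)$-regular for every $i$, so it may be used in (3). Together with Lemma B.3(ii), this gives
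$$
\mathbb E_Q[h\varphi_0]\le\mathbb E_Q[h\varphi_m]\le\mathbb E_Q[\varphi_m]. \tag{9}
$$

### B.4 Theorem 4.3 Proof

Let $\chi=wf^{\xi-1}$, so that $\mathbb E[w\mu]/\mathbb E[wf]=\mathbb E_Q[h\chi]/\mathbb E_Q\chi$.

**Step 1: upper bound.** Take $\varphi_0=\chi$ and $b_i=B_i\alpha_i^{1-\xi}$. Then $\varphi_0$ is $(i,b_i)$-regular for every $i$. By Lemma B.2, $\varphi_{i-1}$ is still $(i,b_i)$-regular. It is positive by Lemma B.3(i).

If $b_i\le1$, the $i$th repair has no blocks. Otherwise, consider a block $C$. The maximum of $\varphi_{i-1}$ on $C$ is attained in $H_\ell$ and its minimum in $L_\ell$, so their ratio is at most $b_i$. Lemmas B.1 and B.3(i) give
$$
\mathbb E_C\varphi_i=\mathbb E_C[Z\varphi_{i-1}]\le K(b_i,\bar\kappa_i)\,\mathbb E_C\varphi_{i-1}.
$$
Outside the blocks nothing changes, and $K\ge1$. Hence $\mathbb E_Q\varphi_i\le K(b_i,\bar\kappa_i)\,\mathbb E_Q\varphi_{i-1}$. Multiplying these inequalities and applying (9) gives the upper bound.

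**Step 2: lower bound.** Take $\varphi_0=-\chi$ and $b_i=B_i\alpha_i^{\xi-1}$. On a binding $i$-edge $d\to e$ we have $\chi(e)\le b_i\chi(d)$. Thus $\varphi_0$ is $(i,1/b_i)$-regular. As before, $\varphi_{i-1}$ is negative and $(i,1/b_i)$-regular.

If $b_i\le1$, there are no blocks. Otherwise $|\varphi_{i-1}|$ varies by a factor of at most $b_i$ on each block. The lower bound in Lemma B.1 gives
$$
\mathbb E_Q|\varphi_i|\ge K(b_i,\bar\kappa_i)^{-1}\,\mathbb E_Q|\varphi_{i-1}|.
$$
Inequality (9) now reads $\mathbb E_Q[h\chi]\ge\mathbb E_Q|\varphi_m|$, and the lower bound follows.

**Step 3: sharpness.** Use the markets of Appendix A.1. If the $i$th factor of the desired bound equals one, replace $R_i$ by $1$ and take $W_i=1$. For all other $i$ we have $\kappa_i>1$ and $s_i=1/\alpha_i$. For these, take $W_i=B_i$ for the upper bound and $W_i=1/B_i$ for the lower bound, and choose $q_i$ as in (8). Then (7) gives equality. ∎

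### B.5 Theorem 4.5 Proof

**Step 1: the inequality.** Define $V_i$ by (4), with $\bar\kappa_i$ in place of $\kappa_i$. Each $V_i$ is finite and convex. Also $V_i\ge V_{i-1}$, since $Z=1$ is allowed. Let
$$
V_i^*(t)=\sup_{g>0}\{gt-V_i(g)\}.
$$
Choose $\varphi_0(d)$ to be a subgradient of $\Phi$ at $h(d)$, so that $\Phi(h)=h\varphi_0-V_0^*(\varphi_0)$. We claim that
$$
\mathbb E_QV_i^*(\varphi_i)\le\mathbb E_QV_{i-1}^*(\varphi_{i-1}). \tag{10}
$$
Outside the blocks of the $i$th repair, $\varphi_i=\varphi_{i-1}$ and $V_i^*\le V_{i-1}^*$. On a block $C$, take $Z$ from Lemma B.3(i). For every $g>0$,
$$
g\,t_\ell-V_i(g)\le\mathbb E_C\big[gZ\varphi_{i-1}-V_{i-1}(gZ)\big]\le\mathbb E_CV_{i-1}^*(\varphi_{i-1}).
$$
Taking the supremum over $g$ and summing over blocks proves (10).

Combining (9) and (10),
$$
\mathbb E_Q\Phi(h)=\mathbb E_Q[h\varphi_0]-\mathbb E_QV_0^*(\varphi_0)\le\mathbb E_Q\big[\varphi_m-V_m^*(\varphi_m)\big]\le V_m(1).
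$$
The last step takes $g=1$ in the definition of $V_m^*$.

**Step 2: sharpness.** Let all $\Gamma_i=1$. For the listed functions $\Phi$, induction shows that $V_i(g)$ has the form $g\log g+c_ig$, $-\log g+c_i$, or $c_i\Phi(g)$ with $c_i>0$, respectively. In each case the maximization in (4) does not depend on $g$. By compactness it is attained by some $Z_i$. Thus $V_m(1)$ is the expectation of $\Phi(\prod_iZ_i)$ with independent $Z_i$.

Appendix A.1 realizes this product as $h$ under $Q$. If the values of $Z_i$ have ratio $\kappa_i'>1$, use the risk relativity $\kappa_i'/\alpha_i\le R_i$, and let $q_i$ be the probability of the larger value. If $Z_i$ is constant, use relativity one. ∎

### B.6 Corollary 4.7 Proof

The bounds on $\mathbb Ef/\mathbb E\mu$ are Theorem 4.3 with $\xi=0$, $w\equiv1$ and $B_i=1$.

For $\xi=0$, the identity $\mathbb E_Qh=1$ reads $\mathbb E[f\mu]=\mathbb Ef^2$. Hence
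$$
\frac{\mathbb E(f-\mu)^2}{\mathbb E\mu^2}=1-\frac{\mathbb Ef^2}{\mathbb E\mu^2}=1-\frac1{\mathbb E_Qh^2}. \tag{11}
$$
By Lemma B.1, and by (8) with $r=\kappa$, the largest second moment in $\mathcal Z_\kappa$ is $K(\kappa,\kappa)=(1+\kappa)^2/(4\kappa)$. Theorem 4.5 with $t=2$ now gives the error bound and its sharpness. ∎

### B.7 Proposition 4.9 Proof

The convergence argument of Appendix B.3 applies to both $f$ and $f^\circ$, so we may assume that all $\alpha_i<1$.

**Step 1: $f$ is nondecreasing.** Fix $i$ and write cells as $(d_i,z)$. Suppose that $\sigma=\max_zf(0,z)/f(1,z)>1$. Let $A$ be the set of maximizers, and put $A_k=\{k\}\times A$.

For $z\in A$, the edge $(1,z)\to(0,z)$ does not bind. If a $j$-edge $(0,z')\to(0,z)$ binds, then $f(0,z')=f(0,z)/\alpha_j$ and $f(1,z')\le f(1,z)/\alpha_j$, so $z'\in A$. If a $j$-edge $(1,z)\to(1,z')$ binds, then $f(1,z')=\alpha_jf(1,z)$ and $f(0,z')\ge\alpha_jf(0,z)$, so again $z'\in A$.

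Thus no binding edge enters $A_0$ from outside, and none leaves $A_1$. Applying (3) to $-\mathbf 1_{A_0}$ and $\mathbf 1_{A_1}$ gives
$$
\mathbb E_Q[h\mid A_0]\ge1\ge\mathbb E_Q[h\mid A_1].
$$
By independence, and because $f(0,z)=\sigma f(1,z)$ on $A$, the two conditional laws of $z$ coincide. But $h(0,z)\le h(1,z)/\sigma$ on $A$, which is a contradiction.

**Step 2: comparison.** By Step 1, every block is a whole line, with $H_\ell=\{1\}$ and $L_\ell=\{0\}$. If $\kappa_i>1$, the conditional $Q$-probability of level 1 on that line is the number $q_i$ of Appendix A.1. If $\kappa_i=1$, then $Z=1$. In both cases, the variable $Z$ of Lemma B.3 has the law of $Z_i$ under $Q^\circ$.

Step 1 of Appendix B.5 therefore remains valid with $V_i(g)=\mathbb E_{Q^\circ}V_{i-1}(gZ_i)$. The inequality $V_i\ge V_{i-1}$ now follows from Jensen's inequality. Since $V_m(1)=\mathbb E_{Q^\circ}\Phi(h^\circ)$, this proves the first claim.

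For the second claim, repeat Step 2 of Appendix B.4 with $w\equiv1$. On a block, the $i$th repair multiplies $\mathbb E_C|\varphi_{i-1}|$ by $F(q_i,\kappa_i,r)$. Here $r\in[\alpha_i^{1-\xi},1]$ is the ratio of $|\varphi_{i-1}|$ at level 1 to its value at level 0. The function $F$ is nondecreasing in $r$, and it equals one when $r=1$ or $\kappa=1$. Hence, by (7),
$$
\frac{\mathbb E\mu}{\mathbb Ef}\ge\prod_iF(q_i,\kappa_i,\alpha_i^{1-\xi})=\frac{\mathbb E\mu^\circ}{\mathbb Ef^\circ}.\qquad∎
$$

### B.8 Proposition 4.10 Proof

Part (i) was proved in Appendices B.3–B.6. We prove (ii).

**Step 1: the bounds.** By (3) and Farkas' lemma, there is a nonnegative flow on the binding edges whose net outflow at $d$ is $Q(d)(h(d)-1)$. Decompose this flow into cycles and into directed paths from $\{h>1\}$ to $\{h<1\}$.

To a path from $d$ to $e$ carrying flow $\lambda$, assign mass $\lambda/(h(d)-1)$ at $d$ and mass $\lambda/(1-h(e))$ at $e$. These two-point measures sum to the restriction of $Q$ to $\{h\ne1\}$. Under each of them, after normalization, $h$ has mean one.

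Let $I$ be the set of attributes in which $d$ and $e$ differ. The path changes each of them at least once, so $f(e)\le f(d)\prod_{i\in I}\alpha_i$. Therefore
$$
1<\frac{h(d)}{h(e)}\le\prod_{i\in I}\alpha_iR_i\le\kappa_* .
$$
Also, $f$ varies by a factor of at most $1/\alpha_*$ over $\mathcal D$. Apply Lemma B.1 to each two-point measure with $Z=h$, first with $\varphi=1/f$ and then with $\varphi=h$. Summing, and adding the cells where $h=1$, gives
$$
\mathbb E_Q[h/f]\ge K(1/\alpha_*,\kappa_*)^{-1}\,\mathbb E_Q[1/f],\qquad \mathbb E_Qh^2\le K(\kappa_*,\kappa_*).
$$
By (2) and (11), these are the bounds (6).

**Step 2: sharpness.** Take binary attributes and $\mu(d)=\prod_iR_i^{d_i}$. Let $p$ tend to a law with positive mass exactly on the two cells $\mathbf 0$ and $\mathbf 1$. The solutions stay in a compact set, and each limit point minimizes the limiting objective. That objective depends only on $f(\mathbf 0)$ and $f(\mathbf 1)$.

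A positive pair of values at these cells extends to an α-fair premium exactly when its ratio lies in $[\alpha_*,1/\alpha_*]$. Necessity follows by chaining the caps. For sufficiency, use $c\prod_i\alpha_i^{\theta d_i}$ with $|\theta|\le1$.

The limit is therefore the one-attribute problem with budget $\alpha_*$ and risk relativity $\prod_iR_i$. When all $\alpha_iR_i\ge1$, its gap is $\kappa_*$. By the one-attribute case of the constructions in Appendices B.4–B.6, a suitable choice of the two limiting masses attains either bound in (6). ∎
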